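# Nearly Clairvoyant Dispatch: Online Crowdsourcing with Guarantees at a Logarithmic Cost in Backlog

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform for video analytics must keep an accuracy guarantee while workers with unknown costs come and go. Lyapunov dispatchers trade profit against the backlog of an accuracy queue at a worst-case rate. We give a dispatcher that nearly matches, on each input, the trade-off available with full foresight. We assume that accuracies are known at dispatch time, and that some plan exceeds the guarantee by a fixed margin up to bursts of size $Q$. Tasks and worker availability are otherwise arbitrary. For any $\varepsilon\in(0,1]$, the dispatcher keeps its backlog at $O(Q\log(T/Q)/\varepsilon)$ over $T$ slots. With high probability, its regret against the offline optimum is at most $1+\varepsilon$ times that of any clairvoyant plan with backlog $Q$, plus $O(Q\log(T/Q)/\varepsilon)$, plus $\tilde O(\sqrt{NT})$ for learning the i.i.d. costs of $N$ workers. This holds for one guarantee, and for any fixed number of guarantees if competing actions differ in accuracy along a fixed finite set of directions. The backlog factor is optimal up to constants for large $T/Q$ and $\varepsilon\ge(2Q/T)^{1/4}$. Without the direction condition, two guarantees can force regret plus backlog of order $\sqrt{QT}$.**

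## I. Introduction

In crowdsourced video analytics, a platform assigns each task to a worker and chooses a configuration, such as a resolution and a frame rate. Richer configurations are more accurate, but they use more energy, for which the platform pays. Chen *et al.* [1] posed the problem of maximizing profit under a long-term accuracy guarantee when workers join and leave and their energy costs must be learned. They combined a virtual accuracy queue with a volatile bandit and stated an $[O(1/V),O(V)]$ trade-off, derived by comparison with stationary policies.

The question behind that work is how close an online dispatcher can come to the offline optimum while keeping its guarantee. Three difficulties stand in the way.

First, a changing worker pool need not be stationary, and no policy has both small regret and small violation on all input sequences [2]. A useful answer must depend on the sequence. We measure its difficulty by the profit that a clairvoyant planner gives up when it too must keep the queue short.

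Second, a Lyapunov dispatcher uses its queue as the price of accuracy. The queue must grow to hold that price, and each fluctuation of the queue disturbs it. This can cost order $\sqrt T$ on inputs where a clairvoyant planner loses nothing.

Third, costs are observed only for the selected workers. The price must therefore be learned from decisions that are themselves inexact.

Earlier work does not give a guarantee of the desired kind. Trade-offs better than $[O(1/V),O(V)]$ are known under stochastic and structural assumptions [3–5]. For arbitrary inputs, the bounds in [6–8] are of square-root order in the horizon once profit and backlog are balanced. The horizon-free bound of [9] compares with a given finite class of experts.

We prove the following, under a margin condition and, for several guarantees, a finite-direction condition.

- **A competitive ratio for regret.** If any plan has backlog $Q$ and regret $R$, our dispatcher has backlog $O(Q\log(T/Q)/\varepsilon)$ and, with high probability, regret at most $(1+\varepsilon)R+O(Q\log(T/Q)/\varepsilon)+\tilde O(\sqrt{NT})$. It takes $Q$ as a parameter and does not know $R$. The bound holds on all sufficiently long time windows at once (Theorems 1 and 2).
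- **A matching lower bound.** For large $T/Q$ and $\varepsilon\ge(2Q/T)^{1/4}$, the factor $\log(T/Q)/\varepsilon$ is necessary, even with one guarantee and known costs (Theorem 3).
- **A limit on generality.** With two guarantees and unrestricted directions, no such result is possible (Theorem 4).

The paper is theoretical. We report no experiments and do not optimize constants.

## II. System Model

### A. A Preliminary Case Study

Consider the drift-plus-penalty rule used in [1], with known costs, an even horizon $T$ and any $V\in[1,T]$. Let $k=\lceil V/2\rceil$. In each slot, a free worker misses the accuracy target by $1/2$ and a paid worker exceeds it by $1/2$. The payment is $(k-\frac18)/V$ in odd slots and $(k-\frac38)/V$ in even slots. The offline optimum pays in exactly the even slots, and its queue never exceeds $1/2$.

The rule pays when its queue exceeds $V$ times the payment. Its queue climbs to $k$ during the first $2k$ slots. From then on it pays in exactly the odd slots. Its regret is at least $T/(8V)-k$, so
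$$\text{regret}+2\cdot\text{backlog}\ \ge\ \frac{T}{8V}+\frac V2\ \ge\ \frac{\sqrt T}{2}.$$
On the same inputs, our dispatcher has regret and backlog $O(\log T)$.

### B. System Settings and Models

**Workers and actions.** There is one dispatch decision in each slot $t=1,\dots,T$, and there are $m$ accuracy guarantees. The model of [1] has $m=1$. At the start of slot $t$ the platform sees a menu $\mathcal A_t$, determined by the current tasks and available workers. An action $a\in\mathcal A_t$ has three known attributes:

- a revenue $\mathrm{rev}_t(a)\in[0,1]$;
- a surplus $x_t(a)\in[-1,1]^m$, its profiled accuracies minus the guaranteed levels;
- loads $f_{t,n}(a)\ge0$ on the available workers, with $\sum_n f_{t,n}(a)\le1$.

Menus are finite, or compact with continuous attributes. Their sequence is fixed in advance and revealed one slot at a time.

**Costs.** At most $N$ workers ever appear. Whenever worker $n$ receives positive load, its cost per unit load is drawn independently from a fixed distribution on $[0,1]$ and is observed. The mean $c_n$ is unknown. If the distribution changes between tasks, as [1] allows, each worker–task pair counts as a separate worker. The expected profit of an action is
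$$u_t(a)=\mathrm{rev}_t(a)-\sum\nolimits_n f_{t,n}(a)c_n\in[-1,1].$$

**Plans and backlog.** A *plan* $\pi$ chooses a finitely supported distribution $\pi_t$ on each menu. It may use all future menus and all means. Write $u_t(\pi)$ and $x_t(\pi)$ for the averages under $\pi_t$.

A *window* is an interval $I=\{t_0,\dots,t_1\}$. The plan's profit on $I$ is $U_I(\pi)=\sum_{t\in I}u_t(\pi)$. Its *backlog* on $I$ is the largest coordinate reached by the accuracy queue
$$q_{t_0-1}=0,\qquad q_t=[q_{t-1}-x_t(\pi)]^+.$$
Equivalently, it is the largest shortfall of any guarantee over any subwindow. These definitions also apply to the actions $a_t$ of an online policy. We omit $I$ when it is the whole horizon.

### C. Problem Formulation

The offline optimum and the regret are
$$\mathrm{OPT}_I=\max\Big\{U_I(\pi):\sum\nolimits_{t\in I}x_t(\pi)\ge0\Big\},\qquad \mathrm{Reg}_I(\pi)=\mathrm{OPT}_I-U_I(\pi).$$
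The offline optimum has no limit on its backlog. The platform chooses $Q\in[1,T/2]$ and $\varepsilon\in(0,1]$, and wants regret close to that of the best plan with backlog $Q$.

**Assumption 1 (margin).** For a known $\kappa\in(0,1]$, some plan $\pi^\circ$ satisfies $\sum_{t\in I}x_t(\pi^\circ)\ge(\kappa|I|-Q)\mathbf 1$ on every window $I$.

This is Slater's condition with bursts. It allows slots in which no worker meets the target. The platform need not know $\pi^\circ$.

**Assumption 2 (directions).** There is a known finite set $\mathcal E$ of unit vectors, containing the coordinate vectors, such that $x_t(a)-x_t(a')$ is a real multiple of a vector in $\mathcal E$ for all $t$ and $a,a'\in\mathcal A_t$.

Assumption 2 always holds when $m=1$, even with continuous frame rates. For general $m$ it holds when accuracy vectors come from a fixed finite set, shifted arbitrarily in each slot. It places no restriction on profits.

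Throughout, $|\cdot|$ is the Euclidean norm of a vector and $P_G$ is the orthogonal projection onto $G$. The letter $C$ denotes constants that depend only on $(m,\mathcal E,\kappa)$ and may change between occurrences. They can grow exponentially or faster with $m$. We set
$$\alpha=1/\lceil T/Q\rceil,\qquad L=\ln(1/\alpha),\qquad \Lambda=4/\kappa.$$

## III. Online Algorithm Design

Algorithm 1 maintains a price for accuracy. Algorithm 2 dispatches at that price.

### A. Lazy Lyapunov Pricing

The price is a learned offset plus a correction that grows exponentially with the accumulated deficit. Both change only after the deficit has moved farther than the queue of a backlog-$Q$ plan can. With several guarantees, the algorithm also identifies the subspace in which that movement took place.

**Subspaces.** A *flat* is the span of a subset of $\mathcal E$. Let $\mathcal L$ be the finite family of all intersections of flats. It contains $\{0\}$ and $\mathbb R^m$. Fix $K\ge2$ such that, for all $r$ and all $G,G'\in\mathcal L$,
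$$\operatorname{dist}(r,G\cap G')\le K\max\{\operatorname{dist}(r,G),\operatorname{dist}(r,G')\}.\tag{1}$$
Such a $K$ exists because the two sides are seminorms with the same kernel. Define
$$\rho_k=\sqrt m\,Q\,(4K)^{m-k}\quad(0\le k\le m),\qquad B=\rho_0.$$

**Correction.** Choose an orthonormal basis of each $G\in\mathcal L$, and let $\mathcal E'$ be their union. For $V\in\mathbb R^m$, let $z(V)$ be the solution of
$$\sum\nolimits_{e\in\mathcal E'}\operatorname{arsinh}(\langle z,e\rangle/\alpha)\,e=V.\tag{2}$$
The left side is the gradient of a superlinear function with positive definite Hessian. Hence $z(V)$ exists, is unique and is smooth in $V$.

We use a theorem of Stewart and Todd [10, 11]: *if $A$ has full row rank, then the operator norm of $(ADA^\top)^{-1}AD$ is bounded over all positive diagonal matrices $D$.* Let $\chi$ be such a bound for the matrix whose columns are the vectors of $\mathcal E'$.

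**Offset.** The offset is the mean of a distribution $\mu$ on the grid $\Theta=\{0,\alpha\Lambda,2\alpha\Lambda,\dots,\Lambda\}^m$. Choose a step size
$$0<\eta\le\eta_0:=\min\Big\{\frac1{16+6\chi},\ \frac{\kappa}{16\sqrt m\,\chi}\Big\},$$
and put $\beta=(16+6\chi)\eta$, $M=2\sqrt m\Lambda$ and $\nu=\eta/M$.

> **Algorithm 1: Lazy Offset Pricing (LOP)**
>
> Start with ledger $Z=0$, anchor $\hat Z=0$ and $\mu$ uniform on $\Theta$. In slot $t$:
> 1. Let $\bar\theta_t$ be the mean of $\mu$. Set $z_t=z(\eta\hat Z/(2B))$ and $p_t=\bar\theta_t+z_t$.
> 2. Obtain $a_t$ from Algorithm 2 at price $p_t$.
> 3. Set $s_{t,i}=2$ if $p_{t,i}<0$, and $s_{t,i}=0$ otherwise. Let $\tilde x_t=x_t(a_t)-s_t$.
> 4. Set $Z\leftarrow Z-\tilde x_t$ and $r=Z-\hat Z$. If $|r|<B$, set $g_t=0$ and end the slot.
> 5. Otherwise perform an *update*. Choose $G_t\in\mathcal L$ of least dimension with $\operatorname{dist}(r,G_t)<\rho_{\dim G_t}$. Set $g_t=P_{G_t}r$, $\gamma_t=g_t/(2B)$ and $\hat Z\leftarrow\hat Z+g_t$.
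> 6. Set $h_t=\gamma_t+\beta P_{G_t}z_t/|P_{G_t}z_t|$, reading $0/0$ as $0$. Let $\xi_t(\theta)=\langle h_t,\theta-\bar\theta_t\rangle$.
> 7. Let $\tilde\mu(\theta)\propto\mu(\theta)\big(1+\nu\xi_t(\theta)-4\eta\nu|\xi_t(\theta)|\big)$. Set $\mu\leftarrow(1-\alpha)\tilde\mu+\alpha/|\Theta|$.

Step 3 writes off surplus when its price is negative. The second term of $h_t$ pushes the offset in the direction of the correction, so that a persistent price is held by the offset instead of the queue. There are at most $T/Q$ updates. Each takes $O((T/Q)^m)$ arithmetic operations and one solution of (2).

### B. Dispatch over Volatile Workers

Fix a failure probability $\zeta\in(0,1)$ and let $\iota=\ln(2NT/\zeta)$.

> **Algorithm 2: Optimistic Dispatch**
> 1. For an available worker $n$ with $k\ge1$ observations of average $\bar c_n$, set $\underline c_n=[\bar c_n-\sqrt{\iota/(2k)}]^+$. If $k=0$, set $\underline c_n=0$.
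> 2. Let $\hat u_t(a)=\mathrm{rev}_t(a)-\sum_nf_{t,n}(a)\underline c_n$.
> 3. Execute $a_t\in\arg\max_a\{\hat u_t(a)+\langle p_t,x_t(a)\rangle\}$ and record the observed costs.

Estimates persist when the price or the worker pool changes. If the means are known, use $\underline c_n=c_n$.

## IV. Performance Analysis

Lemma 1 bounds the learning error, and Lemmas 2 and 3 control the ledger. Lemma 4 bounds the pricing error by a small multiple of a quantity $Y$. Lemma 5 bounds $Y$ in terms of disagreement with a comparison plan. Theorem 1 then treats the profit and Theorem 2 the guarantee. Assumptions 1 and 2 are in force throughout this section.

**Preliminaries.** Let $Z_t$ and $\hat Z_t$ be the values at the end of slot $t$, and let $r_t=Z_t-\hat Z_t$. In Step 5, $\mathbb R^m$ passes the test and $\{0\}$ fails it. An update therefore leaves $|r_t|<\rho_1\le B/8$. Since $|\tilde x_t|\le3\sqrt m$ and $B\ge8\sqrt mQ$,
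$$|r_t|<B,\qquad |r_t+g_t|\le\tfrac{11}8B,\qquad |y|\le\rho_m\le B/8\quad\text{for }y\in[0,Q]^m.\tag{3}$$
It follows that $|\gamma_t|\le1$ and $|h_t|\le2$. Each update needs at least $Q$ slots, so there are at most $1/\alpha$ updates. The constants in the lemmas do not depend on $\eta$.

**Lemma 1.** *Let*
$$\omega_t=\max_a\{u_t(a)+\langle p_t,x_t(a)\rangle\}-u_t(a_t)-\langle p_t,x_t(a_t)\rangle.$$
*With probability at least $1-\zeta$, every window satisfies $\sum_{t\in I}\omega_t\le4\sqrt{\iota N_I|I|}$, where $N_I$ is the number of workers appearing in $I$.*

*Proof.* See Appendix A. □

**Lemma 2.** *The function $\Phi(V)=\sum_{e\in\mathcal E'}\sqrt{\alpha^2+\langle z(V),e\rangle^2}$ satisfies $\nabla\Phi=z$ and $|z|\le\Phi\le|\mathcal E'|(|z|+1)$. If $G\in\mathcal L$, $v\in G$ and $|v|\le\eta$, then*
$$|z(V+v)-z(V)|\le2\chi\eta\,(|P_Gz(V)|+m\alpha).$$

*Proof.* See Appendix B. □

**Lemma 3.** *On every run, $|z_t|\le C$, $|p_t|\le C$ and $|Z_t|\le CQL/\eta$ for all $t$.*

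*Proof.* See Appendix C, which uses Lemma 2. □

For the next two lemmas, fix a window $I$ and a grid point $\lambda\in\Theta$. Let $J\subseteq I$ be the slots with an update, and define
$$\delta_t=p_t-\lambda,\qquad Y=\sum_{t\in J}|P_{G_t}\delta_t|,\qquad \mathrm{TV}=\sum_{t\in J}|p_{t+1}-p_t|.$$

**Lemma 4.** $\ -\sum_{t\in J}\langle\delta_t,\gamma_t\rangle+2\,\mathrm{TV}\le C\eta Y+CL/\eta.$

*Proof.* See Appendix D. □

For $\delta\in\mathbb R^m$, define flats and a seminorm by
$$F_\tau(\delta)=\operatorname{span}\{e\in\mathcal E:|\langle\delta,e\rangle|\le\tau\},\qquad \|d\|_\delta=\int_0^\infty\operatorname{dist}(d,F_\tau(\delta))\,d\tau.$$

**Lemma 5.** *Let $y_t\in[0,Q]^m$ for $t_0-1\le t\le t_1$, and let $d_t=\tilde x_t+y_t-y_{t-1}$. Then*
$$BY\le C\Big(\sum\nolimits_{t\in I}\|d_t\|_{\delta_t}+B\,\mathrm{TV}+B\Big).$$

*Proof.* See Appendix E. □

**Theorem 1.** *Under Assumptions 1 and 2, there is $c=c(m,\mathcal E,\kappa)>0$ for which LOP with $\eta=c\varepsilon$ has the following property. With probability at least $1-\zeta$, for every window with $|I|\ge2Q/\kappa$ and every plan $\pi$ with backlog at most $Q$ on $I$,*
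$$\mathrm{Reg}_I(\mathrm{LOP})\le(1+\varepsilon)\,\mathrm{Reg}_I(\pi)+\frac{CQL}{\varepsilon}+8\sqrt{\iota N_I|I|}.\tag{4}$$
*If the mean costs are known, (4) holds surely and without its last term.*

*Proof.* See Appendix F, which combines Lemmas 1, 3, 4 and 5. □

**Theorem 2.** *In the setting of Theorem 1, the backlog of LOP is at most $CQL/\varepsilon$ on every run. Suppose also that every menu has an action with $x_t(a)\ge\kappa\mathbf 1$. Then LOP, preceded by $O(QL/\varepsilon)$ such actions, satisfies $\sum_{s\le t}x_s(a_s)\ge0$ for every $t$ on every run. With probability at least $1-\zeta$ it still satisfies (4) on the whole horizon, with a larger $C$.*

*Proof.* See Appendix G. □

Since $\mathrm{Reg}(\pi)\le2T$, these theorems recover the worst-case Lyapunov trade-off up to a logarithm. They improve on it whenever a plan with a short queue has small regret. If the menus are random, they apply to each sample path satisfying the assumptions. The comparison plan may then be any policy designed for that distribution, or any noncausal schedule, that has backlog at most $Q$ on the path.

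## V. Limits of Online Dispatch

The learning term in (4) is unavoidable up to its logarithm. When every action exceeds the guarantee, the model contains the $N$-armed stochastic bandit, whose minimax regret is $\Omega(\sqrt{NT})$ for $2\le N\le T$ [12].

The next two results concern *simple inputs*, in which costs are known and every menu has an action of surplus $\frac12\mathbf 1$. These inputs satisfy Assumption 1 with $\kappa=\frac12$. Let $T=2Qn$ for positive integers $Q$ and $n$. Online policies may be randomized.

**Theorem 3.** *Let $m=1$, let $n$ exceed an absolute constant, and let $n^{-1/4}\le\varepsilon\le1$. Suppose an online policy ALG has expected backlog at most $Q\ln n/(800\varepsilon)$ on every simple input. Then there are a simple input and a plan $\pi$ with backlog at most $Q$ such that*
$$\mathbb E\,\mathrm{Reg}(\mathrm{ALG})\ge(1+\varepsilon)\,\mathrm{Reg}(\pi)+\sqrt{QT}.$$

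*Proof.* See Appendix H. □

In this range $QL/\varepsilon=o(\sqrt{QT})$ as $n\to\infty$. The least backlog that permits the known-cost form of (4) is therefore $\Theta(Q\log(T/Q)/\varepsilon)$.

**Theorem 4.** *Let $m=2$ and drop Assumption 2. For every online policy ALG, there is a simple input on which an offline optimal plan has backlog at most $Q$, while*
$$\mathbb E\,\mathrm{Reg}(\mathrm{ALG})+\mathbb E\,\mathrm{backlog}(\mathrm{ALG})\ge\sqrt{QT}/23.$$

*Proof.* See Appendix I. □

## VI. Related Work

### A. Utility–Backlog Trade-offs

Neely obtained logarithmic and square-root trade-offs for stochastic networks using exponential Lyapunov functions [3, 4]. Huang, Liu and Hao [5] added a learned multiplier to the queue and obtained an $[O(\epsilon),O(\log^2(1/\epsilon))]$ trade-off for i.i.d. finite-state systems under structural conditions. Our price borrows both ideas. Universal scheduling [6] allows arbitrary sample paths and compares with lookahead policies at the $[O(1/V),O(V)]$ rate.

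These bounds are uniform over a class of inputs. Bound (4) follows the clairvoyant trade-off of the input that actually occurs.

### B. Constraints under Arbitrary Inputs

Mannor, Tsitsiklis and Yu [2] showed that hindsight benchmarks are generally unattainable under long-term constraints. Dual mirror descent [13] has regret bounds for several stochastic input models and a competitive ratio for adversarial inputs. Stradi *et al.* [8] compare with a prescribed spending plan.

The closest work is by Braverman *et al.* In [7], they compete with strategies whose spending is close to pacing in earth mover's distance. In [9], they obtain $O(D\sqrt{\log F})$ regret in fractional allocation against $F$ given experts whose cumulative spending stays within $D$ of a schedule. That bound has no term proportional to the comparator's regret, so it can be stronger than ours for a small class. However, there can be $2^{\Omega(T)}$ plans with backlog $Q$, and listing them as experts gives a bound of order at least $Q\sqrt T$.

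### C. Volatile Bandits and Learning Tools

Algorithm 2 is the usual confidence-bound method for volatile or sleeping arms [14, 15], which [1, 16] combine with virtual queues. Our offset adapts the density update of Paes Leme, Podimata and Schneider [17], with fixed-share mixing [18]. Equation (2) uses the hyperbolic entropy of [19], and summing the outputs of two learners appears in [20]. Theorem 3 uses a multiplicative version of the martingale construction in [7]. Theorem 4 uses the orthogonal adversary familiar from vector balancing [21].

Our additions are the lazy subspace updates, the coupling between offset and correction, and the argument that charges all pricing error to the comparator's own regret.

## VII. Conclusion

Under a margin condition, a factor of $\log(T/Q)/\varepsilon$ in backlog lets an online dispatcher match clairvoyant regret within $1+\varepsilon$, up to additive terms. This factor is optimal for large $T/Q$ unless $\varepsilon$ is very small. The result extends to several guarantees with a fixed finite set of directions and fails without that restriction. It remains open whether natural assignment constraints allow constants and running time polynomial in the number of guarantees.

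## Appendix

### A. Proof of Lemma 1

By Hoeffding's inequality and a union bound, with probability at least $1-2NTe^{-\iota}=1-\zeta$, the average of the first $k$ observations of worker $n$ is within $\sqrt{\iota/(2k)}$ of $c_n$ for all $n$ and $1\le k\le T$. On this event, after any number $k\ge0$ of observations,
$$0\le c_n-\underline c_n\le2\sqrt{\iota/(k+1)}.$$
Thus $\hat u_t\ge u_t$, and
$$\omega_t\le\hat u_t(a_t)-u_t(a_t)=\sum\nolimits_nf_{t,n}(a_t)(c_n-\underline c_n).$$

Let $S_{n,t}$ be the total load of worker $n$ in slots $t_0,\dots,t$. If the worker has $k$ observations before slot $t$, then $S_{n,t}\le k+1$. Summing over slots with positive load gives $\sum_tf_{t,n}(a_t)/\sqrt{S_{n,t}}\le2\sqrt{S_{n,t_1}}$. Since $\sum_nS_{n,t_1}\le|I|$, Cauchy–Schwarz yields
$$\sum_{t\in I}\omega_t\le4\sqrt\iota\sum_n\sqrt{S_{n,t_1}}\le4\sqrt{\iota N_I|I|}.\qquad□$$

### B. Proof of Lemma 2

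Put $w_e=\sqrt{\alpha^2+\langle z,e\rangle^2}$ and $H=\sum_{e\in\mathcal E'}ee^\top/w_e$. Differentiating (2) gives $dV=H\,dz$. Hence $d\Phi=z^\top H\,dz=\langle z,dV\rangle$. The bounds on $\Phi$ hold because $\mathcal E'$ consists of unit vectors and contains an orthonormal basis of $\mathbb R^m$.

The Stewart–Todd bound with $D=\operatorname{diag}(1/w_e)$ gives $|H^{-1}e|\le\chi w_e$ for each $e\in\mathcal E'$. Expand $v$ in the chosen basis of $G$. By Cauchy–Schwarz,
$$|H^{-1}v|\le\chi|v|\sqrt{m\alpha^2+|P_Gz|^2}\le\chi\eta\,(|P_Gz|+m\alpha).$$
Let $f(s)=|P_Gz(V+sv)|+m\alpha$ for $s\in[0,1]$. The curve $z(V+sv)$ has speed at most $\chi\eta f(s)$. Gronwall's inequality gives $f(s)\le e^{\chi\eta}f(0)\le2f(0)$. Integrating the speed proves the claim. □

### C. Proof of Lemma 3

Define $y^\circ_0=0$ and $y^\circ_t=[y^\circ_{t-1}-x_t(\pi^\circ)+\kappa\mathbf 1]^+$. Assumption 1 gives $y^\circ_t\in[0,Q]^m$. We can write
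$$y^\circ_t=y^\circ_{t-1}-x_t(\pi^\circ)+b_t,\qquad b_t\in[\kappa,1]^m.$$
Let $V_t=\eta(Z_t-y_t^\circ)/(2B)$. Then $V_t-V_{t-1}=-\eta d^\circ_t/(2B)$, where
$$d_t^\circ=x_t(a_t)-x_t(\pi^\circ)+b_t-s_t,\qquad|d^\circ_t|\le4\sqrt m.$$

Since $\hat u_t\in[-1,1]$, the choice of $a_t$ gives $\langle p_t,x_t(a_t)-x_t(\pi^\circ)\rangle\ge-2$. Also $p_{t,i}(b_{t,i}-s_{t,i})\ge\kappa|p_{t,i}|$ for either sign of $p_{t,i}$. Therefore $\langle p_t,d_t^\circ\rangle\ge\kappa|p_t|-2$. As $|\bar\theta_t|\le\sqrt m\Lambda$, we get
$$\langle z_t,d^\circ_t\rangle\ge\kappa|z_t|-C.$$

By (3), the segment $[V_{t-1},V_t]$ lies within distance $\eta$ of $\eta\hat Z_{t-1}/(2B)$. Lemma 2 with $G=\mathbb R^m$ gives $|z(V)-z_t|\le2\chi\eta(|z_t|+m)$ on this segment. Since $\eta\le\eta_0$, every $V$ on it satisfies
$$\langle z(V),d_t^\circ\rangle\ge\kappa|z_t|/2-C_1$$
for a constant $C_1$.

If $|z_t|\ge2C_1/\kappa$, integration along the segment gives $\Phi(V_t)\le\Phi(V_{t-1})$. Otherwise $|z(V_t)|\le2|z_t|+m\le C$, so $\Phi(V_t)\le C$. Since $\Phi(V_0)=\alpha|\mathcal E'|$, induction gives $|z(V_t)|\le\Phi(V_t)\le C$ for all $t$.

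Equation (2) now yields $|V_t|\le|\mathcal E'|\operatorname{arsinh}(C/\alpha)\le CL$, so $|Z_t|\le CQL/\eta$. Finally, Lemma 2 applied at $V_{t-1}$ gives $|z_t|\le2|z(V_{t-1})|+m\le C$. Hence $|p_t|\le C$. □

### D. Proof of Lemma 4

**The offset.** Fix $t\in J$. Let $\mu_t$ be the distribution before the update and $\bar\xi_t=\mathbb E_{\mu_t}|\xi_t|$. We have $\mathbb E_{\mu_t}\xi_t=0$ and $|\nu\xi_t|\le\eta\le1/16$. The multiplier in Step 7 therefore differs from $1$ by at most $\frac32\nu|\xi_t|$, and its normalizer is $1-4\eta\nu\bar\xi_t\ge\frac34$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\ln\frac{\tilde\mu(\lambda)}{\mu_t(\lambda)}\ge\nu\big(\xi_t(\lambda)-8\eta|\xi_t(\lambda)|+4\eta\bar\xi_t\big).$$
The grid has diameter $M/2$, so
$$|\bar\theta_{t+1}-\bar\theta_t|\le\tfrac43\cdot\tfrac M2\cdot\tfrac32\nu\bar\xi_t+\alpha M=\eta\bar\xi_t+\alpha M.$$
We always have $\alpha/|\Theta|\le\mu_t(\lambda)\le1$ and $\mu_{t+1}\ge e^{-2\alpha}\tilde\mu$. Summing over $J$ and using $\alpha|J|\le1$,
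$$\sum_{t\in J}\big(\xi_t(\lambda)+2|\bar\theta_{t+1}-\bar\theta_t|\big)\le8\eta\sum_{t\in J}|\xi_t(\lambda)|+CL/\eta.$$

Because $\lambda-\bar\theta_t=z_t-\delta_t$ and $h_t\in G_t$,
$$|\xi_t(\lambda)|\le2|P_{G_t}z_t|+2|P_{G_t}\delta_t|,$$
$$\langle\lambda-\bar\theta_t,\gamma_t\rangle\le\xi_t(\lambda)-\beta|P_{G_t}z_t|+\beta|P_{G_t}\delta_t|.$$
Writing $Y'=\sum_{t\in J}|P_{G_t}z_t|$, we obtain
$$\sum_{t\in J}\big(\langle\lambda-\bar\theta_t,\gamma_t\rangle+2|\bar\theta_{t+1}-\bar\theta_t|\big)\le(16\eta+\beta)Y+(16\eta-\beta)Y'+CL/\eta.\tag{5}$$

**The correction.** An update moves the argument of $z$ by $\eta\gamma_t\in G_t$. Put $f_t=|P_{G_t}z_t|+m\alpha$. By Lemma 2, $|z_{t+1}-z_t|\le2\chi\eta f_t$, and $\Phi$ increases by at most $\eta\langle z_t,\gamma_t\rangle+2\chi\eta^2f_t$. The value of $\Phi$ is nonnegative, and by Lemma 3 it is at most $C$ at the start of $I$. Hence
$$\sum_{t\in J}\big(-\langle z_t,\gamma_t\rangle+2|z_{t+1}-z_t|\big)\le6\chi\eta Y'+C/\eta.\tag{6}$$
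Add (5) and (6). The coefficient of $Y'$ vanishes because $\beta=(16+6\chi)\eta$. □

### E. Proof of Lemma 5

Consider an update at slot $t$. Write $G=G_t$, $k=\dim G$, and $r=r_t+g_t$ for the residual tested in Step 5. Let $F$ be a flat.

If $G\subseteq F$, then $\operatorname{dist}(r_t-y_t,F)=\operatorname{dist}(r-y_t,F)$.

If $G\not\subseteq F$, then $G\cap F\in\mathcal L$ has dimension below $k$ and fails the test. So $\operatorname{dist}(r,G\cap F)\ge4K\rho_k$. Since $\operatorname{dist}(r,G)<\rho_k$, inequality (1) gives $\operatorname{dist}(r,F)\ge4\rho_k$. Both $|y_t|$ and $|r_t|$ are at most $\rho_k$, so
$$\operatorname{dist}(r-y_t,F)\ge3\rho_k,\qquad\operatorname{dist}(r_t-y_t,F)\le2\rho_k.$$
In this case the update reduces the distance by at least $\rho_k\ge Q$.

Since $\mathcal E$ is finite, $|P_{F_\tau(\delta)}\delta|\le C\tau$ for all $\delta$ and $\tau$. Thus $G\not\subseteq F_\tau(\delta_t)$ whenever $\tau<|P_G\delta_t|/C$. Integrating over $\tau$ gives
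$$\|r_t-y_t\|_{\delta_t}\le\|r_t+g_t-y_t\|_{\delta_t}-Q|P_{G_t}\delta_t|/C.\tag{7}$$

The inclusion $F_\tau(\delta)\subseteq F_{\tau+|\delta-\delta'|}(\delta')$ implies
$$\|d\|_{\delta'}\le\|d\|_\delta+|\delta-\delta'|\,|d|.\tag{8}$$
In every slot we also have
$$r_t+g_t-y_t=r_{t-1}-y_{t-1}-d_t.\tag{9}$$
Let $\Psi_t=\|r_t-y_t\|_{\delta_{t+1}}\ge0$. By (3), $|r_t-y_t|\le2B$. Combining (7)–(9),
$$\Psi_t\le\Psi_{t-1}+\|d_t\|_{\delta_t}+\mathbb 1\{t\in J\}\big(2B|p_{t+1}-p_t|-Q|P_{G_t}\delta_t|/C\big).$$
The seminorm vanishes at $\delta=0$, so (8) and Lemma 3 give $\Psi_{t_0-1}\le CB$. Sum over $I$ and use $B\le CQ$. □

### F. Proof of Theorem 1

**Step 1: a reference price.** Define
$$D_t(\lambda)=\max_a\{u_t(a)+\langle\lambda,x_t(a)\rangle\},\qquad D=\sum_{t\in I}D_t.$$
Since $|I|\ge2Q/\kappa$, the plan $\pi^\circ$ has total surplus at least $\kappa|I|/2$ in each coordinate. Strong duality therefore gives $\mathrm{OPT}_I=\min_{\lambda\ge0}D(\lambda)$.

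We have $D(0)\le|I|$ and $D(\lambda)\ge-|I|+\frac{\kappa|I|}2\sum_i\lambda_i$. So a minimizer lies in $[0,\Lambda]^m$. Rounding it to the grid gives $\lambda\in\Theta$ with
$$\mathrm{OPT}_I\le D(\lambda)\le\mathrm{OPT}_I+m\Lambda Q.\tag{10}$$
Fix this $\lambda$, and let $\ell_t(a)=D_t(\lambda)-u_t(a)-\langle\lambda,x_t(a)\rangle\ge0$.

**Step 2: comparison within a slot.** Let $y_t\in[0,Q]^m$ be the queue of $\pi$ on $I$. Then $y_t=y_{t-1}-x_t(\pi)+s^*_t$ for some $s_t^*\in[0,1]^m$. Define the nonnegative losses
$$\ell_t^{\rm on}=\ell_t(a_t)+\langle\lambda,s_t\rangle,\qquad\ell^*_t=\sum\nolimits_a\pi_t(a)\ell_t(a)+\langle\lambda,s_t^*\rangle.$$
With $e_i$ the coordinate vectors, the vector $d_t$ of Lemma 5 is
$$d_t=\sum_a\pi_t(a)\big(x_t(a_t)-x_t(a)\big)+\sum_i(s^*_{t,i}-s_{t,i})e_i.\tag{11}$$
The definitions of $\omega_t$ and $s_t$ give
$$\langle\delta_t,x_t(a_t)-x_t(a)\rangle\ge\ell_t(a_t)-\ell_t(a)-\omega_t,$$
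$$\delta_{t,i}(s^*_{t,i}-s_{t,i})\ge\lambda_is_{t,i}-\lambda_is^*_{t,i}.$$
The second line uses $p_{t,i}(s^*_{t,i}-s_{t,i})\ge0$. Summing with the weights in (11),
$$\ell^{\rm on}_t\le\ell_t^*+\omega_t+\langle\delta_t,d_t\rangle.\tag{12}$$

The same two lines show that the negative parts of $\langle\delta_t,v\rangle$, over the summands $v$ of (11), total at most $\ell^*_t+\omega_t$. By Assumption 2, each summand is a multiple of some $e\in\mathcal E$. It lies in $F_\tau(\delta_t)$ once $\tau\ge|\langle\delta_t,e\rangle|$, so $\|v\|_{\delta_t}\le|\langle\delta_t,v\rangle|$. The triangle inequality gives
$$\|d_t\|_{\delta_t}\le\langle\delta_t,d_t\rangle+2(\ell_t^*+\omega_t).\tag{13}$$

**Step 3: charging the pricing error.** Put
$$X=\sum_{t\in I}\langle\delta_t,d_t\rangle,\qquad\Gamma=\sum_{t\in I}(\ell^*_t+\omega_t).$$
Substitute (9) for $d_t$ and sum by parts. Since $|r_t-y_t|\le2B$ and $|\delta_t|\le C$,
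$$X\le-2B\sum_{t\in J}\langle\delta_t,\gamma_t\rangle+2B\,\mathrm{TV}+CB.$$
Apply Lemma 4, then Lemma 5 and (13):
$$X+2B\,\mathrm{TV}\le C\eta BY+\frac{CBL}\eta\le C_2\eta\,(X+2\Gamma+B\,\mathrm{TV})+\frac{CQL}\eta.$$
Here $C_2$ does not depend on $\eta$. Take $c=\min\{\eta_0,1/(3C_2)\}$, so that $C_2\eta\le\varepsilon/3$. The $\mathrm{TV}$ terms can be dropped, and $X+2\Gamma\ge0$ by (13). Hence
$$X\le\tfrac\varepsilon3(X+2\Gamma)+CQL/\varepsilon.$$
As $\varepsilon\le1$, this gives $X\le\varepsilon\Gamma+CQL/\varepsilon$. By (12),
$$\sum_{t\in I}\ell^{\rm on}_t\le(1+\varepsilon)\Gamma+CQL/\varepsilon.\tag{14}$$

**Step 4: returning to profit.** By (10) and Lemma 3,
$$\sum_{t\in I}\ell^{\rm on}_t=D(\lambda)-U_I(\mathrm{LOP})+\langle\lambda,Z_{t_1}-Z_{t_0-1}\rangle\ge\mathrm{Reg}_I(\mathrm{LOP})-CQL/\varepsilon,$$
$$\sum_{t\in I}\ell^*_t=D(\lambda)-U_I(\pi)+\langle\lambda,y_{t_1}\rangle\le\mathrm{Reg}_I(\pi)+CQ.$$
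Substituting into (14) shows that, on every run and for all eligible $I$ and $\pi$,
$$\mathrm{Reg}_I(\mathrm{LOP})\le(1+\varepsilon)\mathrm{Reg}_I(\pi)+CQL/\varepsilon+2\sum_{t\in I}\omega_t.$$
Lemma 1 finishes the proof. With known means, $\omega_t=0$. □

### G. Proof of Theorem 2

Since $x_t(a_t)\ge\tilde x_t$, the shortfall on any window is at most $Z_{t_1}-Z_{t_0-1}$ in each coordinate. By Lemma 3, the backlog is at most a deterministic bound $\bar Q=CQL/\varepsilon$.

For the second claim, play actions of surplus at least $\kappa\mathbf 1$ in the first $T_0=\lceil\bar Q/\kappa\rceil$ slots, or until the horizon ends. Then start LOP with unchanged parameters. The preceding proofs use $T$ only as an upper bound on the number of slots. The initial surplus covers every later shortfall.

If $T<T_0+2Q/\kappa$, then (4) holds for a large enough $C$, because every total profit lies in $[-T,T]$. Otherwise let $I=\{T_0+1,\dots,T\}$. Then
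$$U(\pi)-U(\mathrm{LOP})\le U_I(\pi)-U_I(\mathrm{LOP})+2T_0,\qquad\mathrm{Reg}_I(\pi)\le\mathrm{Reg}(\pi)+2T_0.$$
The second inequality uses $\mathrm{OPT}\ge\mathrm{OPT}_I-T_0$. Theorem 1 bounds $U_I(\pi)-U_I(\mathrm{LOP})$ by $\varepsilon\,\mathrm{Reg}_I(\pi)$ plus its additive terms, which proves the claim. □

### H. Proof of Theorem 3

**The input.** Divide time into $n$ phases of $2Q$ slots, with all revenues zero. Each slot of phase $k$ offers a free action of surplus $-\frac12$ and an action of surplus $\frac12$ and cost $b_k$. Put
$$\sigma=1+8\varepsilon,\qquad\phi=\frac{\sigma-1}{\sigma+1},\qquad R=\Big\lfloor\frac{\ln n}{4\ln\sigma}\Big\rfloor,\qquad H=\frac{\ln n}{800\varepsilon}.$$
Since $2\varepsilon\le\ln\sigma\le8\varepsilon$, for large $n$ we have
$$5\le\frac{\ln n}{40\varepsilon}\le R\le\frac{\ln n}{8\varepsilon},\qquad H\le R/20.$$

Let $b_k=\sigma^{i_k-R}$, where $(i_k)$ is a stationary Markov chain on $\{0,\dots,R\}$. It steps up with probability $1/(1+\sigma)$ and down otherwise, staying put if the step would leave the range. Its stationary probabilities are proportional to $\sigma^{-i}$. Hence $w=\Pr(i_k=i)\,\sigma^{i-R}$ does not depend on $i$, and
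$$w\ge(1-1/\sigma)\sigma^{-R}\ge\tfrac89\varepsilon n^{-1/4}.$$
Direct calculation gives
$$\mathbb Eb_k=(R+1)w,\qquad\mathbb E(b_k-b_{k+1})^+=Rw\phi.$$
The conditional mean of $b_k-b_{k+1}$ is zero at interior levels and negative at level $0$. It equals $\phi$ at level $R$, which has probability $w$.

**The online cost.** Let $q^{(k)}$ be the queue after phase $k$. The number of paid actions in that phase is at least $Q+q^{(k-1)}-q^{(k)}$. Therefore
$$\mathrm{Cost}\ge Q\sum_{k=1}^nb_k-\sum_{k<n}q^{(k)}(b_k-b_{k+1})-q^{(n)}b_n,\tag{15}$$
with equality if the queue recursion never truncates at zero.

For ALG, $q^{(k)}$ depends only on $b_1,\dots,b_k$ and internal randomness. Its mean on each fixed input is at most $HQ$. Taking expectations in (15),
$$\mathbb E\,\mathrm{Cost}(\mathrm{ALG})\ge Qw\big[n(R+1)-(n-1)H\phi-H(R+1)\big].$$

**The clairvoyant cost.** Let $\pi$ end phase $k<n$ with queue $Q$ if $b_{k+1}<b_k$, and with queue $0$ otherwise. It ends the last phase at $0$. It changes level by repeating one action, and keeps a level by alternating the two in the appropriate order. Its backlog is at most $Q$ and no truncation occurs, so
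$$\mathbb E\,\mathrm{Cost}(\pi)=Qw\big[n(R+1)-(n-1)R\phi\big].$$

**Comparison.** Since $\mathrm{OPT}\le0$,
$$\mathrm{Reg}(\mathrm{ALG})-(1+\varepsilon)\mathrm{Reg}(\pi)\ge\mathrm{Cost}(\mathrm{ALG})-(1+\varepsilon)\mathrm{Cost}(\pi).$$
The right side has expectation at least
$$Qw\Big[(n-1)\big((1+\varepsilon)R\phi-H\phi-\varepsilon(R+1)\big)-(H+\varepsilon)(R+1)\Big].$$
We have $(1+\varepsilon)\phi\ge\frac85\varepsilon$, $\phi\le4\varepsilon$, $H\le R/20$ and $R+1\le\frac65R$. The bracket is therefore at least $(n-1)\varepsilon R/5-R^2$. For large $n$ and $\varepsilon\ge n^{-1/4}$, this is at least $n\varepsilon R/10$.

The expectation is thus at least
$$\frac{Q\varepsilon n^{3/4}\ln n}{450}\ge\frac{Q\sqrt n\,\ln n}{450}\ge\sqrt{QT}$$
for large $n$. Some fixed input attains at least this average. □

### I. Proof of Theorem 4

Let $\lambda=(\frac14,\frac14)$. Every slot offers a *safe* action with surplus $(\frac12,\frac12)$ and profit $0$. All other actions are *regular*. A regular action has a surplus $x$ of length $\frac12$ and profit $\frac12-\langle\lambda,x\rangle$. Thus $u+\langle\lambda,x\rangle$ equals $\frac12$ for regular actions and $\frac14$ for the safe action. In particular, $\mathrm{OPT}\le T/2$.

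We build $n$ phases of $2Q$ slots while tracking a deterministic vector $\tilde W$, initially $0$. Each phase is constructed as follows.

1. Choose a unit vector $e\perp\tilde W$. In the first $Q$ slots, offer the regular actions $\pm e/2$.
2. The expected total surplus of ALG's regular actions in those slots is $\vartheta e$ for some $\vartheta$. Replace $e$ by $-e$ if necessary so that $\vartheta\ge0$.
3. In the remaining $Q$ slots, offer $e/2$ as the only regular action. Add $(\vartheta+Q/2)e$ to $\tilde W$.

The construction uses only expectations, so the input does not depend on ALG's random choices. Each phase increases $|\tilde W|^2$ by at least $Q^2/4$. At the end, $|\tilde W|\ge\sqrt{QT/8}$.

Consider the plan that takes $-e/2$ in the first half of each phase and $e/2$ in the second. It has total surplus $0$, profit $T/2$ and backlog at most $Q$. It is therefore optimal.

For ALG, let $W$ be the expected total surplus, $S$ the expected number of safe actions, and $b$ the expected backlog. Then
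$$|W-\tilde W|\le2S,\qquad W_i\ge-b,\qquad4\,\mathbb E\,\mathrm{Reg}(\mathrm{ALG})=W_1+W_2+S.$$
Since $|W|\le W_1+W_2+4b$,
$$\sqrt{QT/8}\le|W|+2S\le2(|W|+S)\le8\big(\mathbb E\,\mathrm{Reg}(\mathrm{ALG})+b\big).$$
The theorem follows because $8\sqrt8<23$. □
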